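# Short Proofs of Local Convergence for Generalized Three-Step Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Argyros, Regmi and George (2022) state two main local convergence theorems. The first concerns an arbitrary three-step method whose errors are controlled by nondecreasing majorant functions. The second concerns a fifth-order method near a simple solution, under generalized Lipschitz conditions on the first derivative. We give simpler proofs of both, with the original radii and error estimates, after correcting misprints in the statements. The first theorem reduces to the invariance of one ball. For the second, we write the last substep as a convex combination of two simplified Newton steps. The derivative is then inverted at one point per iteration, and one scalar inequality replaces three. The same argument shows that, inside the original convergence ball, each iteration of the fifth-order method multiplies the error by at most $3/10$.

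## 1. Introduction

Let $\Omega$ be an open convex subset of a Banach space $X$, and let $F:\Omega\to X$. We want to approximate a solution $x_*$ of

$$F(x)=0. \tag{1}$$

Given $x_0\in\Omega$ and maps $a:\Omega\to X$, $b:\Omega^2\to X$, $c:\Omega^3\to X$, Argyros, Argyros, Regmi and George [1] study the iteration

$$y_n=a(x_n),\qquad z_n=b(x_n,y_n),\qquad x_{n+1}=c(x_n,y_n,z_n). \tag{2}$$

Their leading special case is a fifth-order method, for which they cite Sharma and Guha [2]:

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-5F'(x_n)^{-1}F(y_n),\\
x_{n+1}&=y_n-\tfrac15F'(x_n)^{-1}\bigl(9F(y_n)+F(z_n)\bigr).
\end{aligned}\tag{3}
$$

Two results are announced in [1] as main: Theorem 1, for method (2), and Theorem 3, for method (3). Each gives a ball of convergence about $x_*$ and an error estimate for every substep. We prove both without using any result of [1].

Earlier studies of such fifth-order schemes in Banach spaces include [3,4] and, with conditions on the first derivative only, [5,6]. We compare our proofs with those of [1], which are the only proofs of these two statements known to us.

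Several of our ingredients are standard. The invariant-ball argument is the classical one for points of attraction [7, Section 10.1]. The Newton substep is estimated in the usual way, as in [1]. A substep with a frozen derivative is estimated without a second inversion in, for example, [8, (3.12)].

What we add to [1] is the treatment of the last substep of (3) through identity (9) and estimate (18). The latter adapts the familiar subadditivity argument for moduli of continuity. We have not examined the proofs in [2–6], and we claim no priority for the elementary identity (9) itself.

Section 2 treats method (2). Section 3 rewrites method (3), and Section 4 proves its local convergence. Section 5 contains the conclusions.

## 2. Convergence Analysis of Method (2)

We write $U(x,r)$ and $U[x,r]$ for the open and closed balls, and put $e(x)=\|x-x_*\|$. Fix $\rho_0>0$. For $i=1,2,3$, let $h_i:[0,\rho_0)^i\to\mathbb R$ be nondecreasing in each variable, and abbreviate $h_i(t,\dots,t)$ to $h_i(t)$.

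If $f$ is nondecreasing and $\tau$ is the least positive root of $f(t)=1$, then

$$f(t)<1\qquad(0\le t<\tau). \tag{4}$$

Indeed, on $(0,\tau)$ the function is at most $1$ and never equal to $1$, and $f(0)$ is no larger.

The hypotheses of [1, Theorem 1] are the following.

**(H1)** The point $x_*\in\Omega$ solves (1).

**(H2)** For all $x,y,z\in\Omega_0=\Omega\cap U(x_*,\rho_0)$,

$$
\begin{aligned}
e(a(x))&\le h_1(e(x))\,e(x),\\
e(b(x,y))&\le h_2(e(x),e(y))\,e(x),\\
e(c(x,y,z))&\le h_3(e(x),e(y),e(z))\,e(x).
\end{aligned}
$$

**(H3)** Each equation $h_i(t)=1$ has a least positive root $\rho_i<\rho_0$.

**(H4)** $U[x_*,\rho]\subset\Omega$, where $\rho=\min\{\rho_1,\rho_2,\rho_3\}$.

**Theorem 1.** *Assume (H1)–(H4). Let $x_0\in U(x_*,\rho)\setminus\{x_*\}$ and $q=\max_i h_i(e(x_0))$. Then $q<1$, method (2) is well defined, and for all $n\ge0$*

$$e(y_n)\le h_1(e(x_n))\,e(x_n)\le q\,e(x_n), \tag{5}$$

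$$e(z_n)\le h_2(e(x_n),e(y_n))\,e(x_n)\le q\,e(x_n), \tag{6}$$

$$e(x_{n+1})\le h_3(e(x_n),e(y_n),e(z_n))\,e(x_n)\le q\,e(x_n). \tag{7}$$

*In particular, $e(x_n)\le q^ne(x_0)<\rho$ and $x_n\to x_*$.*

**Proof.** By (4), $q<1$. For $x,y,z$ in the ball $B=U[x_*,e(x_0)]\subset\Omega_0$, monotonicity bounds every right-hand side in (H2) by $q\,e(x)$. Hence $B$ is closed under $a$, $b$ and $c$, so it contains all the iterates. Taking $(x,y,z)=(x_n,y_n,z_n)$ gives (5)–(7). $\square$

**Remark 1.** This contains [1, Theorem 1], where the radius of the starting ball is misprinted as $r$. The original proof is already short, so the saving here is modest: one closure property replaces three chained inductive estimates and a separate contraction step. The continuity of the $h_i$, which is assumed in [1], is not needed. The proof is the same for any finite number of substeps.

## 3. A Special Case

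Consider one iteration $x\mapsto(y,z,x^+)$ of method (3). Put $A=F'(x)$, and define the simplified Newton map

$$N(u)=u-A^{-1}F(u). \tag{8}$$

Since $z=y-5A^{-1}F(y)$, we have

$$4N(y)+N(z)=5y-9A^{-1}F(y)-A^{-1}F(z).$$

The last substep is therefore

$$x^+=\tfrac45N(y)+\tfrac15N(z). \tag{9}$$

To estimate it we need only two textbook facts.

**Banach lemma** [9, Section 8.3]. *If $A$ is a bounded linear operator on $X$ with $\|A-I\|\le\kappa<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-\kappa)$.*

**Mean value inequality** [9, Section 8.5]. *If $\varphi:[0,1]\to X$ is differentiable and $\|\varphi'(\theta)\|\le\psi(\theta)$ with $\psi$ continuous, then $\|\varphi(1)-\varphi(0)\|\le\int_0^1\psi(\theta)\,d\theta$.*

## 4. Local Convergence of Method (3)

We first write the scalar functions of [1, Section 5] in compact form.

Let $w_0$ be continuous and nondecreasing on $[0,\infty)$, and suppose that $w_0(t)=1$ has a least positive root $\rho_0$. Let $w$ be continuous and nondecreasing on $[0,\rho_0)$, or on a longer interval starting at $0$. Both functions are nonnegative, as (C2) and (C3) below require. For $v=w_0$ or $v=w$, set

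$$\bar v(t)=\int_0^1v(\theta t)\,d\theta=\int_0^1v((1-\theta)t)\,d\theta.$$

For $0\le t<\rho_0$, put

$$p(t)=\frac1{1-w_0(t)}\ge1,\qquad h_1(t)=p(t)\bar w(t),\qquad s=h_1(t)\,t.$$

On the interval of those $t$ for which, in addition, $s<\rho_0$ and $w(t+s)$ is defined, put

$$h_2(t)=\Bigl[p(s)\bar w(s)+p(t)p(s)\,w(t+s)\bigl(1+\bar w_0(s)\bigr)+4p(t)\bigl(1+\bar w_0(s)\bigr)\Bigr]h_1(t), \tag{10}$$

$$h_3(t)=h_1(t)+\tfrac15(P+Q), \tag{11}$$

where

$$P=9p(t)\bigl(1+\bar w_0(s)\bigr)h_1(t),\qquad Q=\bigl(1+\bar w_0(h_2(t)t)\bigr)h_2(t).$$

All these functions are nonnegative and nondecreasing. Let $\rho_i$ denote the least positive root of $h_i(t)=1$.

In [1], all three roots are assumed to exist and $\rho=\min\{\rho_1,\rho_2,\rho_3\}$. We assume only that $\rho_2$ exists, and we allow any $\rho\in(0,\rho_2]$. By (4) and the last term of (10),

$$4h_1(t)\le h_2(t)<1\qquad(0\le t<\rho). \tag{12}$$

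Let $F$ be Fréchet differentiable on $\Omega$ and satisfy the following conditions.

**(C1)** The point $x_*\in\Omega$ solves (1), and $F'(x_*)$ has a bounded inverse.

**(C2)** $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le w_0(e(x))$ for $x\in\Omega$.

**(C3)** $\|F'(x_*)^{-1}(F'(y)-F'(x))\|\le w(\|y-x\|)$ for $x,y\in\Omega_1=\Omega\cap U(x_*,\rho_0)$.

**(C4)** $U[x_*,\rho]\subset\Omega$.

The next result contains [1, Theorem 3]. Two misprints in that statement are discussed in Remark 3.

**Theorem 2.** *Let $0<\rho\le\rho_2$, assume (C1)–(C4), and let $x_0\in U(x_*,\rho)$. Then method (3) is well defined, its iterates stay in $U(x_*,\rho)$, and $x_n\to x_*$. With $t_n=e(x_n)$, we have for all $n\ge0$*

$$e(y_n)\le h_1(t_n)t_n\le t_n,\qquad e(z_n)\le h_2(t_n)t_n\le t_n, \tag{13}$$

$$t_{n+1}\le\tfrac65h_1(t_n)h_2(t_n)\,t_n\le\tfrac3{10}t_n. \tag{14}$$

*If $\rho=\min\{\rho_1,\rho_2,\rho_3\}$, as in [1], then also*

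$$t_{n+1}\le h_3(t_n)t_n\le t_n. \tag{15}$$

**Proof.** Replacing $F$ by $u\mapsto F'(x_*)^{-1}F(x_*+u)$ translates the iterates and preserves the hypotheses. So assume that $x_*=0$ and $F'(0)=I$.

Consider one iteration from a point $x$ with $t=\|x\|<\rho$. Put $B=U[0,t]\subset\Omega_1$ and $A=F'(x)$. By (C2) and the Banach lemma, $A$ is invertible and $\|A^{-1}\|\le p(t)$.

Let $u\in B$ and $\lambda\in\mathbb R$. The mean value inequality for $\theta\mapsto\theta Au-\lambda F(\theta u)$ gives

$$\|u-\lambda A^{-1}F(u)\|\le p(t)\,\|u\|\int_0^1\psi(\theta)\,d\theta \tag{16}$$

for every continuous $\psi$ with $\|A-\lambda F'(\theta u)\|\le\psi(\theta)$. We apply this once for each substep.

*First substep.* By (C3), $\|A-F'(\theta x)\|\le w((1-\theta)t)$. Hence $\|y\|\le h_1(t)t=s$, and $y\in B$ by (12).

*Second substep.* By (C2) and (C3),

$$\|A-5F'(\theta y)\|\le\|A-F'(\theta y)\|+4\|F'(\theta y)\|\le w(t+s)+4\bigl(1+w_0(\theta s)\bigr).$$

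Applying (16) and comparing with the last two terms of (10), we get

$$\|z\|\le p(t)\bigl[w(t+s)+4(1+\bar w_0(s))\bigr]s\le h_2(t)t. \tag{17}$$

Thus $z\in B$ by (12).

*Third substep.* For any $u\in B$, apply (C3) along the chain of points $x,\ \theta x,\ 0,\ \theta u$ to obtain

$$\|A-F'(\theta u)\|\le w((1-\theta)t)+w(\theta t)+w(\theta t).$$

Each term on the right has integral $\bar w(t)$, so (16) yields

$$\|N(u)\|\le3h_1(t)\|u\|\qquad(u\in B). \tag{18}$$

Now (9) and (12) give

$$\|x^+\|\le\tfrac35h_1(t)\bigl(4h_1(t)+h_2(t)\bigr)t\le\tfrac65h_1(t)h_2(t)\,t\le\tfrac3{10}t.$$

In particular $x^+\in B$, so the argument applies at every iteration. This proves (13), (14) and convergence.

Finally, $h_3\ge P/5\ge\frac95h_1\ge\frac65h_1h_2$ on $[0,\rho)$. Hence (15) follows from (14) and (4). $\square$

**Remark 2.** The proof in [1] inverts $F'$ at both $x_n$ and $y_n$. It splits $z_n-x_*$ into three terms by inserting a Newton step at $y_n$, which method (3) never takes. It then bounds the residuals $F(y_n)$ and $F(z_n)$ separately, and it uses all three inequalities $h_i<1$.

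The proof above uses one inversion, the single operator estimate (16), and the single scalar condition $h_2<1$. The function $h_3$ is kept only to recover the estimate stated in [1].

**Remark 3.** (i) In the definition of $h_3$ in [1], no sign appears between $P$ and $Q$. We have taken the plus sign from estimate (50) of that paper. Theorem 2 also holds if the expression is read as a product, because $PQ/5\ge\frac95h_1h_2$.

(ii) Estimating the last substep term by term produces $p(t)Q$ rather than $Q$, since $F(z_n)$ is multiplied by $F'(x_n)^{-1}$. This factor is omitted in [1, (50)]. Our proof shows that (15) holds without it, and the same proof applies if the factor is restored.

(iii) The ball in (C4) is printed in [1] with center $x_0$. The center must be $x_*$, as in (H4); see Example 2.

**Example 1.** Let $w_0(t)=w(t)=Lt$ with $L>0$. At $t=1/(4L)$ we have $h_1=1/6$, and the bracket in (10) equals

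$$\frac1{46}+\frac{343}{828}+\frac{49}9<6,$$

so $h_2<1$. At $t=1/(3L)$ we have $h_2\ge4h_1=1$. Thus $\rho_2$ exists, and we may take $\rho=1/(4L)$.

For $t<\rho$ we have $h_1(t)\le\frac23Lt$ and $h_2(t)\le6h_1(t)\le4Lt$. Under the hypotheses of Theorem 2, estimate (14) therefore gives

$$t_{n+1}\le\tfrac{16}5L^2t_n^3.$$

The bound supplied by (11) is only quadratic, since $h_3(t)t\ge\frac{14}5h_1(t)t\ge\frac75Lt^2$.

**Example 2.** Let $X=\mathbb R$, $F(x)=x-x^2/2$ and $x_*=0$. Conditions (C1)–(C3) hold with $w_0(t)=w(t)=t$ on every open interval $\Omega$ containing $0$, and the radius $\rho$ of [1] does not depend on $\Omega$. If $x_0<\rho$ is close enough to $\rho$, then

$$y_0=-\frac{x_0^2}{2(1-x_0)}<x_0-\rho.$$

We can then choose $\Omega$ to contain $U[x_0,\rho]$ but not $y_0$, and $z_0$ is undefined. So (C4) cannot be centered at $x_0$.

## 5. Conclusions

Both main local theorems of [1] have been proved with their original radii and estimates, with the misprints corrected as in Remarks 1 and 3. For method (2), it is enough that one ball is closed under the three substeps. For method (3), identity (9) shows that the condition controlling the second substep also controls the third, and it yields the sharper estimate (14).

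We do not claim that the radius $\rho_2$ or the factor $3/10$ is optimal. The semi-local results of [1] and its results on a derivative-free method are separate statements and are not treated here.
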